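# On Compiling Bayesian Networks into Quasi-Optimal Approximate Sum-Product Networks: The Positive, Fixed-Precision, Bounded In-Degree Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to convert a Bayesian Network (BN) into a Sum-Product Network (SPN) at a cost governed by the best possible SPN instead of the tree-width. We consider BNs over $N$ Boolean variables with bounded in-degree and strictly positive conditional probabilities of fixed precision, and SPNs over all $N$ variables. Given such a BN, a size $s$ and a slack $\delta$, our algorithm runs in time $\exp(\mathrm{polylog}(Ns/\delta))$. It returns an SPN whose total variation error exceeds that of the best complete and decomposable SPN of size $s$ by at most $\delta$. The competing SPNs may have overlapping mixtures and need not share a variable partition, whereas the returned SPN is a selective tree. The proof shows that, for these BNs, a width parameter defined by context-specific independence (CSI) determines the size of the smallest approximating SPN up to a quasi-polynomial. The main step is to select one decomposition for each assignment, by a rule that the SPN itself can check.

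## 1. Introduction

Sum-Product Networks (SPNs) (Poon & Domingos, 2011) answer marginal queries in time linear in their size. Converting a Bayesian Network (BN) into an SPN is therefore a general method of inference, and its value depends on the size of the result.

Zhao, Melibari and Poupart (2015) proved that every SPN can be converted into a compact BN whose conditional probability distributions (CPDs) are decision diagrams. They also recovered the SPN from that particular BN. Their paper ends with two suggestions about other BNs. One is that context-specific independence (CSI) is exactly what allows a small SPN to exist when the tree-width is large. The other is that CSI could be exploited to turn a learned BN into an SPN.

Neither suggestion is evident. The sum nodes of an SPN can introduce latent variables unrelated to the given BN, and different branches can partition the variables differently. A small SPN might therefore exist for reasons that no inspection of the CPDs reveals. Even when CSI gives every assignment a narrow decomposition, an assignment may have many of them, and summing over decompositions counts it many times. Trying the decompositions in turn has its own cost, because the variables tested in failed attempts may have to be remembered.

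We prove that both suggestions hold, up to a quasi-polynomial and a small total variation error, for positive BNs of bounded in-degree and fixed precision. Throughout, the SPNs represent the joint distribution of all variables of the BN.

We make four contributions. First, we show that if an SPN of size $s$ approximates such a BN, then most assignments have a CSI decomposition of width $O(\log s)$. Second, we give a polynomial-time normal form for CPDs, which turns these decompositions into separators of an ordinary graph attached to each assignment. Third, we compile all assignments of small width into one SPN that counts each of them once. These last two steps need only bounded in-degree. Fourth, we combine the three into a compiler that competes with every SPN of size $s$ in quasi-polynomial time, with no constant-factor loss in the error.

## 2. Related Work

CSI was formalized by Boutilier et al. (1996), who used it to delete arcs in a context and to build conditional cutsets. Our notion of screening is a variant of their CSI-separation. CSI is exploited by contextual variable elimination (Poole & Zhang, 2003), by compilation into arithmetic circuits (Darwiche, 2003), and by elimination with decision diagrams (Chavira & Darwiche, 2007). The general guarantees for these methods are stated in terms of tree-width. Backdoors (Gaspers & Szeider, 2013; Mählmann et al., 2021) give related assignment-dependent parameters for propositional formulas. None of these results compares the output with the smallest SPN.

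Lower bounds for decomposable circuits usually write the circuit as a short sum of products (Martens & Medabalimi, 2014; Bova et al., 2016), and we do the same. Amarilli et al. (2020) obtain bounds exponential in tree-width for every monotone CNF of bounded arity and degree. Our distributions have full support, so we measure overlap instead, using the cut-and-paste idea from information complexity (Bar-Yossef et al., 2004).

For general inputs, Leland and Choi (2025) show that finding a tractable approximation is NP-hard. They also show that selectivity can cost an exponential factor even under approximation. On our class of BNs both costs are at most quasi-polynomial. Yin and Zhao (2024) convert a given circuit into a tree of quasi-polynomial size. In our setting the small circuit is unknown.

Our separator routine adapts that of Fomin et al. (2018), which has a distributed version due to Izumi et al. (2022). We check its execution with labels, as in proof labeling schemes (Korman et al., 2010), but we need the valid labeling to be unique. Defining a decomposition inside the graph that it decomposes is also the central idea of Bojańczyk and Pilipczuk (2016).

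## 3. Preliminaries

We identify the Boolean variables $X_1,\dots,X_N$ with their indices in $[N]$, where $N\ge2$. A *context* is a partial assignment, and $x_K$ is the restriction of a full assignment $x$ to $K\subseteq[N]$. The *sides* of $A\subseteq[N]$ are $A$ and its complement $\bar A$. Total variation distance is written $\mathrm{TV}$, and $\log$ has base 2.

### 3.1 Bayesian Network

Let $\mathcal B$ be a BN with topological order $1,\dots,N$, parent sets $\mathrm{pa}(i)$ and joint distribution $P$. Let $\theta_i(x)$ be the probability that $X_i=1$ given $x_{\mathrm{pa}(i)}$. The CPDs are given as tables of rational numbers. Our time bounds omit a factor polynomial in the input length.

**Definition 1.** For integers $d,q\ge2$, a BN is *$(d,q)$-bounded* if

1. every variable has fewer than $d$ parents;
2. every $\theta_i$ takes values in $[1/q,\,1-1/q]$;
3. any two values of the same $\theta_i$ are equal or differ by at least $1/q$.

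For example, conditions 2 and 3 hold with $q=100$ when all probabilities are positive and have two decimal digits. The out-degree and the tree-width are unrestricted.

### 3.2 Context-Specific Independence

For a context $\sigma$, let $\mathrm{rel}_i(\sigma)$ be the set of unassigned parents on which $\theta_i$ still depends after $\sigma$ is substituted. We call $e_i(\sigma)=\mathrm{rel}_i(\sigma)\cup\{i\}$ the *live family* of $i$. It can only shrink when $\sigma$ is extended.

**Definition 2.** A set $K$ *screens* $A$ at $x$ if, for every $i\notin K$, the live family $e_i(x_K)$ lies within one side of $A$. The least size of such a set is $\kappa_x(A)$.

A *vtree* is a rooted binary tree whose leaves are the variables. We identify each node with the set of leaves below it.

**Definition 3.** The *CSI-width* of an assignment $x$ is
$$w(x)=\min_{\text{vtrees }T}\ \max_{A\in T}\ \kappa_x(A).$$

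Both the vtree and the screening sets may depend on $x$. For example, take a square grid in which one switch variable decides whether all cells depend on their left neighbors or on their upper neighbors. The tree-width is $\Omega(\sqrt N)$, but $w(x)\le2$ for all $x$.

### 3.3 Sum-Product Network

An SPN is a rooted DAG of sums with nonnegative weights and products, whose leaves are indicators of variable values. The *scope* of a node is the set of variables below it. All our SPNs are *complete* (children of a sum have equal scopes) and *decomposable* (children of a product have disjoint scopes), and the root has scope $[N]$.

The size $|\mathcal S|$ counts nodes and edges. We write $f_{\mathcal S}$ for the function computed by $\mathcal S$ and $\Pr_{\mathcal S}$ for its normalization. An SPN is *selective*, or deterministic, if every sum node has at most one nonzero child at every assignment.

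We use one fact from Zhao et al. (2015, Sec. 4.1): the weights can be changed so that they add up to 1 at every sum node, without changing the size or $\Pr_{\mathcal S}$.

## 4. Main Results

We state the results first and prove them in the following subsections. Let
$$\mathrm{opt}_s(\mathcal B)=\inf_{|\mathcal S|\le s}\mathrm{TV}(P,\Pr\nolimits_{\mathcal S}).$$

**Theorem 1.** There is a deterministic algorithm that takes a $(d,q)$-bounded BN $\mathcal B$, an integer $s$ and $\delta\in(0,1)$, runs in time
$$\exp\Big(\big(q^{d^2}+\log(Ns/\delta)\big)^{O(d)}\Big),$$
and returns a selective, tree-shaped SPN $\mathcal S^*$ with
$$\mathrm{TV}(P,\Pr\nolimits_{\mathcal S^*})\le \mathrm{opt}_s(\mathcal B)+\delta .$$

Theorem 1 follows from two results on CSI-width. The first says that a small SPN has almost no overlap with $P$ on assignments of large width. Put $C=(1+32dq^{2d})^d$.

**Theorem 2.** Let $\mathcal B$ be $(d,q)$-bounded, $|\mathcal S|\le s$, $\delta\in(0,1)$ and $k=C\lceil 8q^2\ln(ds/\delta)\rceil$. Then
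$$\sum_{x:\,w(x)>k}\sqrt{P(x)\Pr\nolimits_{\mathcal S}(x)}\le\delta .$$
Consequently, $P(w>k)\le \mathrm{TV}(P,\Pr_{\mathcal S})+\delta$.

The second says that all assignments of small width can be compiled together, with their exact probabilities.

**Theorem 3.** Let $\mathcal B$ be any BN in which every variable has fewer than $d$ parents, and let $k\ge1$. In deterministic time $\exp((d+k+\log N)^{O(d)})$ one can construct a selective, tree-shaped SPN that computes $P(x)\mathbf 1[x\in E]$, for some set $E\supseteq\{x:w(x)\le k\}$.

For $\varepsilon\in[0,1)$, let $s_\varepsilon$ be the least size of an SPN within total variation distance $\varepsilon$ of $P$. Let $w_\varepsilon$ be the least $k\ge1$ with $P(w>k)\le\varepsilon$.

**Corollary 4.** Fix $d$ and $q$. For every $(d,q)$-bounded BN and $0<\delta<1-\varepsilon$,
$$w_{\varepsilon+\delta}=O\big(\log(s_\varepsilon/\delta)\big)
\qquad\text{and}\qquad
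\log s_\varepsilon\le (w_\varepsilon+\log N)^{O(1)} .$$
An SPN with error at most $\varepsilon+\delta$ can be found in time $\exp(\mathrm{polylog}(Ns_\varepsilon/\delta))$ without knowing $s_\varepsilon$.

**Remark 1.** The output distribution is $P$ conditioned on $E$. Its error is exactly $1-P(E)$, which one pass through the SPN computes. If $w(x)\le k$ for all $x$, the compilation in Theorem 3 is exact.

### 4.1 Normal Form

Screening is not separation in a fixed graph, because conditioning on one variable may remove many arcs between other variables. We show that it behaves like separation once the CPDs test their parents in a suitable order.

**Lemma 5.**

(a) Suppose $K$ screens $A$ at $x$, the context $\sigma$ agrees with $x$, and $e_i(\sigma)$ meets both sides of $A$. Then $e_i(\sigma)$ meets $K$.

(b) If $w(x)\le k$ and $|W|\ge2$, there is a set $A$ with $\kappa_x(A)\le k$ and $|W|/3\le|A\cap W|\le2|W|/3$.

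*Proof.* (a) Suppose $e_i(\sigma)$ misses $K$. Substituting $x_K$ after $\sigma$ then does not change $\theta_i$, so $e_i(\sigma)=e_i(\sigma\cup x_K)\subseteq e_i(x_K)$. The last set lies within one side because $i\notin K$, which is a contradiction.

(b) In an optimal vtree, descend from the root to the child containing more of $W$, until at most $2|W|/3$ elements of $W$ remain. ∎

We represent each $\theta_i$ by a decision tree. A node is named by the sequence $\sigma$ of tests and outcomes leading to it. It is a leaf if $\mathrm{rel}_i(\sigma)$ is empty. Otherwise it tests a variable $\mathrm{top}_i(\sigma)\in\mathrm{rel}_i(\sigma)$.

**Definition 4.** A variable $h$ is a *guard* of $v$ at $x$ if $h=v$, or if $h=\mathrm{top}_i(\sigma)$ for an inner node $\sigma$ on the path of $x$ in some tree $i$ with $v\in e_i(\sigma)$. Let $G_x(v)$ be the set of guards of $v$, and let $G_x(K)=\bigcup_{v\in K}G_x(v)$. The graph $\Gamma_x$ joins each variable to its other guards.

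**Lemma 6.** In polynomial time one can choose the decision trees so that the following hold for all $k\ge1$ and all $x$ with $w(x)\le k$.

(a) Every variable has at most $g=\lceil3d^2k\log N\rceil^d$ guards at $x$.

(b) Every set $U$ with $|U|\ge2$ splits into two parts of size at least $|U|/3$, such that at most $t=kg$ vertices cover all edges of $\Gamma_x[U]$ between the parts.

*Proof.* We build all trees together, level by level. For a sequence $\sigma$, let $I_\sigma$ be the set of $i$ whose tree has $\sigma$ as an inner node. Given the choices of $\mathrm{top}_i(\sigma)$, define the *load* of $v$ as the size of
$$\{\mathrm{top}_i(\sigma): i\in I_\sigma,\ v\in\mathrm{rel}_i(\sigma)\}.$$

Solve the linear program that minimizes $\max_v\sum_h \beta_{v,h}$ over $\alpha,\beta\ge0$, subject to
$$\sum_{h\in\mathrm{rel}_i(\sigma)}\alpha_{i,h}=1,\qquad \beta_{v,h}\ge \alpha_{i,h}\qquad(i\in I_\sigma;\ v,h\in\mathrm{rel}_i(\sigma)).$$
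Its value is at most the least possible maximum load. Let $\mathrm{top}_i(\sigma)$ be an $h$ maximizing $\alpha_{i,h}$. Each $h$ counted in the load of $v$ then has $\beta_{v,h}\ge1/d$. Our maximum load is therefore at most $d$ times the least possible one.

Now suppose that $\sigma$ agrees with some $x$ with $w(x)\le k$. We exhibit a choice of small load. Split $[N]$ recursively down to singletons with Lemma 5(b), and let $K_W$ be the screening set used to split a part $W$.

If $|\mathrm{rel}_i(\sigma)|\ge2$, take the smallest part $W$ containing $\mathrm{rel}_i(\sigma)$. By Lemma 5(a), either $i\in K_W$ or $\mathrm{rel}_i(\sigma)$ meets $K_W$. So we can choose the tested variable in $K_W\cup\mathrm{pa}(K_W)$, a set of size at most $dk$. If $|\mathrm{rel}_i(\sigma)|=1$, the choice is forced. Each $v$ lies in at most $2\log N$ parts that are split, so its load is at most $2dk\log N+1$. The trees we compute thus have load at most $D=\lceil3d^2k\log N\rceil$ at $\sigma$.

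(a) Fix $v$. Let $\Sigma_j$ be the set of sequences $\sigma$ of length $j$ that agree with $x$ and have $v\in\mathrm{rel}_i(\sigma)$ for some $i\in I_\sigma$. Each member of $\Sigma_{j+1}$ extends a member of $\Sigma_j$ by one of the at most $D$ variables counted in the load of $v$. Hence $|\Sigma_j|\le D^j$, and these nodes supply at most $D+\dots+D^{d-1}$ guards. The variable $v$ and its own tree supply at most $d$ more. The total is at most $D^d$.

(b) Apply Lemma 5(b) to $U$, obtaining $A$ and a screening set $K$. An edge across $A$ joins some $h=\mathrm{top}_i(\sigma)$ to another member of $e_i(\sigma)$. By Lemma 5(a), $e_i(\sigma)$ meets $K$, so $h\in G_x(K)$. Thus $G_x(K)\cap U$ is the required cover. ∎

We fix these trees from now on. The *view* of $v$ at $x$ is the context $x_{G_x(v)}$.

A context $x_Z$ partitions the variables as follows. In each tree $i$, follow $x$ for as long as the tested variable belongs to $Z$. If the walk stops at an inner node $\sigma$, join all members of $e_i(\sigma)$. The resulting connected components are the *blocks* of $x_Z$. They depend only on $x_Z$, and they are refined when $Z$ grows.

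**Lemma 7.**

(a) If $y$ agrees with the view of $v$ at $x$, then $G_y(v)=G_x(v)$ and $\theta_v(y)=\theta_v(x)$.

(b) If $h\in G_x(v)\setminus Z$, then $h$ and $v$ lie in the same block of $x_Z$.

(c) Let $U$ be a union of blocks of $x_Z$, and let $K\subseteq U$ satisfy $G_x(K)\subseteq Z$. Then each block in $U$ is a single vertex of $K$ or lies in one component of $\Gamma_x[U]-K$.

*Proof.* (a) On any path, the inner nodes whose live family contains $v$ form an initial segment. Only guards of $v$ are tested there, so $y$ follows this segment and leaves it exactly as $x$ does. In the tree of $v$, the segment contains every inner node of the path.

(b) Let $h\ne v$ be tested at a node $\sigma'$ with $v\in e_i(\sigma')$. The walk stops at a node $\sigma$ no later than $\sigma'$. Hence $h,v\in e_i(\sigma)$.

(c) Suppose a walk stops at $\sigma$, with $h=\mathrm{top}_i(\sigma)\notin Z$, and $e_i(\sigma)$ meets $U$. Then $e_i(\sigma)\subseteq U$. The variable $h$ belongs to $e_i(\sigma)$ and guards all its members. So $e_i(\sigma)$ is connected in $\Gamma_x$, and it misses $K$ because $h\notin G_x(K)$. ∎

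By part (a), we can test whether a context is a view of $v$ by completing it with zeros.

### 4.2 SPN to CSI

We first bound the overlap of $P$ with a single product.

**Lemma 8.** Let $\mathcal B$ be $(d,q)$-bounded, and let $R$ be a distribution under which $X_A$ and $X_{\bar A}$ are independent. For an integer $r\ge1$, let $F=\{x:\kappa_x(A)>Cr\}$. Then
$$\sum_{x\in F}\sqrt{P(x)R(x)}\le d\,e^{-r/(8q^2)} .$$

*Proof.* Define two distributions on pairs of assignments:
$$\mu(x,x')=P(x)P(x'),\qquad \nu(x,x')=P(x_A,x'_{\bar A})\,P(x'_A,x_{\bar A}).$$
Let $M$ be the matrix with entries $M(x_A,x_{\bar A})=\sqrt{P(x)}\,\mathbf 1[x\in F]$. The square roots of the two marginals of $R$ are unit vectors, so the sum in the lemma is at most the operator norm $\|M\|$. Moreover,
$$\|M\|^4\le\mathrm{tr}\big((MM^{\top})^2\big)\le\sum_{x\in F,\ x'}\sqrt{\mu(x,x')\nu(x,x')}. \tag{1}$$

Let $y^i$ equal $x$ on the side containing $i$, and $x'$ on the other side. Call $i$ a *discrepancy* if $\theta_i(x)\ne\theta_i(y^i)$. Let $\Delta(x,x')$ be the number of discrepancies.

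*Many discrepancies imply small overlap.* Both $\mu$ and $\nu$ generate the pairs $(x_i,x_i')$ in topological order. The bit $x_i$ has parameter $\theta_i(x)$ under $\mu$ and $\theta_i(y^i)$ under $\nu$. Whether $i$ is a discrepancy is determined by the earlier pairs. If it is, the two conditional distributions are at total variation distance at least $1/q$.

Any two distributions $p,p'$ satisfy $\sum\sqrt{pp'}\le\sqrt{1-\mathrm{TV}(p,p')^2}$. Summing out the pairs in reverse order therefore gives
$$\sum_{x,x'}\sqrt{\mu\nu}\;e^{\Delta/(2q^2)}\le1. \tag{2}$$

*Assignments in $F$ produce many discrepancies.* We claim that
$$\mu(x\in F,\ \Delta<r)\le d\,e^{-4r}. \tag{3}$$
Put $k_0=0$, $m_j=32q^{2d}(k_j+r)$ and $k_{j+1}=k_j+dm_j$. Then $k_j\le Cr$ for $j\le d$.

We try to screen $A$ in stages, starting from $K_0=\varnothing$. At stage $j$, call $i\notin K_j$ *violated* if $e_i(x_{K_j})$ meets both sides. Choose greedily, in index order, a maximal family of violated variables whose sets $\mathrm{pa}(i)\setminus K_j$ are pairwise disjoint. If the family has at least $m_j$ members, stop. Otherwise add these sets to $K_j$ to obtain $K_{j+1}$, which has size at most $k_{j+1}$.

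A variable that remains violated has lost an unassigned parent at every stage, by maximality. So if stage $d-1$ is reached, $K_{d-1}$ screens $A$. For $x\in F$, the process must therefore stop at some stage $j<d-1$.

Fix this stage $j$, the context $x_{K_j}$ and the values $x'_{K_j}$. The possible contexts are leaves of a decision tree of depth at most $k_j$, so for each $j$ there are at most $4^{k_j}$ choices. A choice determines $m_j$ members of the family.

For each such member $i$, we prescribe a *pattern* of values for $x$ and $x'$ on $\mathrm{pa}(i)\setminus K_j$ that forces a discrepancy. First set $x'$ to zero there. Since $i$ is violated, we can set $x$ on the side of $i$ so that $\theta_i(x)$ still depends on the unassigned parents on the other side. Now $\theta_i(y^i)$ is fixed, and we set the remaining parents so that $\theta_i(x)$ differs from it.

The patterns concern disjoint sets of at most $2d$ bits. Under $\mu$, with no conditioning on our choice, each bit takes its prescribed value with probability at least $1/q$ given all earlier bits. The number of patterns that occur thus stochastically dominates a binomial variable with $m_j$ trials and success probability $q^{-2d}$. This variable has mean $32(k_j+r)$. By the Chernoff bound, fewer than $r$ patterns occur with probability at most $e^{-4(k_j+r)}$. A union bound over the choices and stages proves (3).

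Finally, split the last sum in (1) according to whether $\Delta\ge r$. Apply (2) to the first part, and Cauchy–Schwarz with (3) to the second. This gives
$$\|M\|^4\le e^{-r/(2q^2)}+\sqrt d\,e^{-2r}\le d^4e^{-r/(2q^2)}. \qquad ∎$$

*Proof of Theorem 2.* Normalize the weights of $\mathcal S$ and replace its products by binary products. The result has at most $s$ nodes. Sample from it top-down, following one random child of each sum and all children of each product. The scopes visited form a vtree.

Let $u$ be a node with scope $A_u$ that is visited with positive probability, and let $R_u$ be the distribution of the sample given that $u$ is visited. The choices below $u$ generate $X_{A_u}$ independently of all other choices. Hence $X_{A_u}$ and $X_{\bar A_u}$ are independent under $R_u$.

If $w(x)>k$, every way of generating $x$ visits a node $u$ with $\kappa_x(A_u)>k$. For such $x$,
$$\Pr\nolimits_{\mathcal S}(x)\le\sum_u R_u(x)\,\mathbf 1[\kappa_x(A_u)>k].$$
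Subadditivity of the square root and Lemma 8, with $r=k/C$, give the first claim. For the second, use $\min(a,b)\le\sqrt{ab}$ to obtain
$$\mathrm{TV}(P,\Pr\nolimits_{\mathcal S})\ge\sum_{w(x)>k}\big(P(x)-\min(P(x),\Pr\nolimits_{\mathcal S}(x))\big)\ge P(w>k)-\delta. \qquad ∎$$

### 4.3 Canonical Separators

Fix $k$, take $g$ and $t$ from Lemma 6, and put $m=9(t+1)$. Algorithm 1 selects one separator of $H=\Gamma_x[U]$. All ties are broken by index.

**Algorithm 1: Separator.** The input is a graph $H$ on a set $U$ of $n$ vertices. If $n\le m$, return $U$. Otherwise set $K=\varnothing$ and repeat the following round $t+1$ times.

1. Compute a rooted spanning forest of $H-K$. If all its trees have at most $(1-1/m)n$ vertices, return $K$.
2. While some vertex has at least $n/m$ proper descendants, choose such a vertex none of whose children does. Detach the subtrees of its children, in order, until at least $n/m$ vertices have been detached. They form a *piece*, and the chosen vertex is its *anchor*.
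3. If some set of at most $t$ vertices meets all paths of $H$ between two of the pieces, return such a set, computed by augmenting paths.
4. Add the anchors to $K$.

If no round returns, report failure.

**Lemma 9.** If $w(x)\le k$ and $n>m$, Algorithm 1 returns a set $K$ of at most $m^2$ vertices such that all components of $H-K$ have at most $(1-1/m)n$ vertices.

*Proof.* A round creates at most $m$ pieces, which gives the size bound. A set returned in line 1 has the required property. So does a set returned in line 3, since every remaining component avoids one of the two pieces.

It remains to exclude failure. Take the two parts and the cover $K^*$ from Lemma 6(b). Different rounds have disjoint sets of anchors, so in some round no anchor belongs to $K^*$. Suppose that this round passes line 1.

Each piece has fewer than $2n/m+1\le3n/m$ vertices. Fewer than $3n/m$ vertices belong to no piece: fewer than $n/m$ lie outside the largest tree, and fewer than $n/m+1$ remain in it. At most $t$ pieces meet $K^*$. So the pieces that avoid $K^*$ contain all but fewer than $3(t+1)n/m=n/3$ vertices.

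Each of these pieces, together with its anchor, is connected in $H-K^*$ and therefore lies within one part. Both parts have at least $n/3$ vertices, so each contains such a piece. The set $K^*$ meets all paths between these two pieces, and line 3 returns. ∎

We next express an execution of Algorithm 1 as the unique solution of local equations. Let $H^+$ be $H$ with an extra vertex $z$ adjacent to all of $U$. A *label* of a vertex is a bit string that begins with its name and, unless the vertex is $z$, its view. One field of the label, called its *claim*, holds a vector of nonnegative integers.

**Lemma 10.** There are a label length $b=(mg\log N)^{O(1)}$, a predicate $\Psi$ and a function $\varphi$ with values in nonnegative integer vectors, both computable in time polynomial in $b$, with the following property. Suppose all guard sets at $x$ have size at most $g$. Then for every nonempty $U$ exactly one labeling $\lambda$ of $H^+$ satisfies, at every vertex $v$,
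$$\Psi(\lambda(v))\quad\text{and}\quad \mathrm{claim}(\lambda(v))=\sum_{u\sim v}\varphi(\lambda(u),\lambda(v)). \tag{4}$$
The label $\lambda(z)$ reports failure if Algorithm 1 fails, and otherwise lists $G_x(K)$ for the returned set $K$.

*Proof.* We run the algorithm as a sequence of steps, each of which appends a field $y(v)$ to every label. There are three kinds of step.

- *Neighbor sums.* The value $y(v)$ is a function of the old label of $v$ and of a sum, over the neighbors $u$, of a function of the old labels of $u$ and $v$.
- *Distances.* The old labels specify integers $a(v)\ge0$ and a set of arcs along edges. The new values satisfy $y(v)=\min\{a(v),\,1+\min_{u\to v}y(u)\}$. These are shortest-path equations with positive lengths, so their solution is unique. To check them, it suffices to count the in-neighbors with $y(u)+1<y(v)$ and those with $y(u)+1=y(v)$.
- *Subtree sums.* The old labels specify weights $c(v)$ and the parent pointers of a forest along edges. The new values satisfy $y(v)=c(v)+\sum_{u\text{ child of }v}y(u)$. The solution is unique by induction from the leaves.

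Each step is checked at $v$ from its label and from sums over its neighbors. We store these sums, for all steps, in the claim, and let $\Psi$ perform all the checks. By induction over the steps, (4) then has exactly one solution.

We now implement Algorithm 1. Neighbor sums let a vertex read a field of a named neighbor. They also let $z$ count vertices and broadcast values. By binary search, any vertex can find its least neighbor with a given property in $O(\log N)$ steps. The vertex $z$ holds the control state, and every loop is padded to its maximum length.

For line 1, compute distances in $H-K$ with $a(v)=Nv$. This identifies the least vertex of each component and the distance to it. Every other vertex takes as its parent its least neighbor whose value is smaller by one. Subtree sums give all sizes.

For each piece in line 2, recompute the sizes. The vertex $z$ selects the anchor and finds the last child to detach by binary search. A distance step down the forest marks the piece.

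For line 3, treat the pairs of pieces in turn. Each vertex simulates the entry and exit copies of the usual flow network with unit vertex capacities, and it stores its predecessor and successor in the current flow. An augmentation consists of four operations:

- a distance step in the residual network;
- a choice of parent pointers;
- a subtree sum with weight 1 at the selected endpoint, which marks the augmenting path;
- a local update of the flow.

At most $t+1$ augmentations are attempted. If one fails, the cut consists of the vertices whose entry copy is reachable and whose exit copy is not.

Finally, $z$ reads the views of the at most $m^2$ returned vertices. The number of steps and the length of each field are polynomial in $m$, $g$ and $\log N$. ∎

### 4.4 BN to SPN

We describe a recursive procedure that makes guesses and may reject. Its guesses become sum nodes, and its pairs of recursive calls become product nodes. The procedure guesses the output of Algorithm 1 and splits the scope at once. The calls below it check the guess through (4).

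Let $L=\lceil m\ln N\rceil$. A *record* of a variable $v$ consists of a view of $v$ on at most $g$ variables, together with slots $\lambda_0(v),\dots,\lambda_L(v)$. The view includes a value for $v$. Slot $\ell$ is meant to hold the label of $v$ for the scope that contains $v$ at recursion depth $\ell$. Each call has its own extra vertex, written $z_\ell$ at depth $\ell$, which has only slot $\ell$.

Every slot has an *account*. Its *balance* in a call is the part of its claim that this call must supply. An edge $\{v,h\}$ with $h\in G_x(v)$ is *owned* by $v$. If each endpoint guards the other, the smaller one owns the edge. The edge $\{v,z_\ell\}$ is owned by $v$.

**Algorithm 2: Expand.** A call at depth $j$ receives

- the scopes $U_0\supseteq\dots\supseteq U_j=U$ on its branch;
- a set $Z$ of variables with their records, and the labels of $z_0,\dots,z_{j-1}$;
- a balance for every account of these vertices.

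The first call has $U_0=[N]$ and $Z=\varnothing$. Each call proceeds as follows.

1. Guess a label of $z_j$ that satisfies $\Psi$. Reject if it reports failure. Otherwise let $Y$ be the set of at most $m^2g$ variables that it lists, and reject unless $Y\subseteq U\cup Z$.
2. Guess records for $Y\setminus Z$, and add $Y$ to $Z$. Open the accounts of the new records and of $z_j$, with balances equal to their claims.
3. If $|U|\le m$, the call is *terminal*. It accepts if conditions (i)–(iii) below hold, and rejects otherwise.
4. If $|U|>m$, compute the blocks of the values recorded on $Z$. Reject if a block in $U$ has more than $(1-1/m)|U|$ variables. Collect blocks of $U$, largest first, until they contain at least $|U|/m$ variables. Call their union $U'$.
5. Guess a division of every balance into two nonnegative integer vectors. Call the procedure on $U'$ with the first shares and on $U\setminus U'$ with the second. Accept if both calls accept.

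The conditions at a terminal call are these.

(i) Every $v\in U$ belongs to $Z$. Its view assigns only variables of $Z$ and agrees with their recorded values.

(ii) For every $v\in U$, slots $0,\dots,j$ begin with the name and view of $v$ and satisfy $\Psi$. The later slots are zero.

(iii) Every balance equals the total paid into its account by the following rule. For each $v\in U$, each $\ell\le j$ and each edge $\{v,h\}$ owned by $v$ with $h\in U_\ell\cup\{z_\ell\}$, pay $\varphi(\lambda_\ell(v),\lambda_\ell(h))$ into account $(h,\ell)$ and $\varphi(\lambda_\ell(h),\lambda_\ell(v))$ into account $(v,\ell)$.

Blocks are refined as $Z$ grows, so every scope is a union of the current blocks. Both scopes in line 5 have size at most $(1-1/m)|U|$, so the depth never exceeds $L$. A *run* is a choice of all guesses in the resulting tree of calls.

**Lemma 11.** An accepting run defines a full assignment $x$, and its records contain the true views at $x$. Different accepting runs define different assignments.

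*Proof.* By line 1, a record of $v$ can be guessed only in a call whose scope contains $v$. These calls form one branch. Hence $v$ receives at most one record, and by (i) exactly one. The recorded values define $x$. By (i) and Lemma 7(a), every recorded view is the true view at $x$.

Consider the account of a vertex $h$. Each edge at $h$ is processed once, at the terminal call of its owner. That call holds the record or label of $h$, so it lies in the subtree of the call that opened the account. Line 5 preserves the total balance. By (iii), the claim therefore equals the sum of the payments over all edges at $h$ in the corresponding graph.

It follows that, for every call with scope $U$ at depth $\ell$, the slots $\lambda_\ell$ on $U\cup\{z_\ell\}$ solve (4) for $\Gamma_x[U]$. By Lemma 10 they are determined by $x$ and $U$. So are the set $Y$ and the split in line 4. By induction from the root, $x$ determines all scopes and all used slots, and the unused slots are zero.

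Finally, each balance in a call equals the sum of the payments made in its subtree. Hence $x$ also determines the guesses in line 5. ∎

**Lemma 12.** Every $x$ with $w(x)\le k$ is defined by an accepting run.

*Proof.* By Lemma 6(a), the true views fit in the records. At each scope $U$, let $K$ be the output of Algorithm 1 on $\Gamma_x[U]$, and put $Y=G_x(K)$. By Lemma 9 there is no failure. Since $K\subseteq U$ and $U$ is a union of blocks, Lemma 7(b) gives $Y\subseteq U\cup Z$. After $Y$ is added to $Z$, Lemmas 9 and 7(c) show that line 4 does not reject. This defines the tree of calls.

Fill the slots with the solutions of (4), and divide the balances according to the payments made in each subtree. We must check that a newly opened account receives all its payments inside the current subtree. This is clear for $z_j$. Let $h\in U$ be a variable that was not in $Z$ when the call began. By Lemma 7(b), every variable guarded by $h$ lies in $U$. Hence all edges at $h$ are owned by members of $U$, as required.

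At a terminal call we have $K=U$, so all guards of $U$ belong to $Z$. Conditions (i)–(iii) therefore hold. ∎

*Proof of Theorem 3.* Compute the trees of Lemma 6, and enumerate all guesses of Algorithm 2. Make one sum node for each call.

For a nonterminal call, each guess that is not rejected gives a child of weight 1, namely the product of its two recursive calls. For a terminal call, each accepting guess gives the product of the indicators of the recorded values on $U$. The weight of this child is
$$\prod_{v\in U}P(x_v\mid x_{\mathrm{pa}(v)}),$$
which the views determine by Lemma 7(a). Delete all nodes that belong to no accepting run. If nothing remains, return a network computing zero.

The result is a complete and decomposable tree. Let $E$ be the set of assignments defined by accepting runs. By Lemma 11, each $x\in E$ has exactly one run, and its weight is $P(x)$. By Lemma 12, $E$ contains every $x$ with $w(x)\le k$.

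Suppose two children of a sum node were nonzero at the same assignment. Completing both in the same way outside the node would give two accepting runs with the same $x$. Hence the SPN is selective.

The set $Z$ never has more than $(L+1)m^2g$ members. A call therefore guesses at most $B=(mgbL)^{O(1)}$ bits. The size and the construction time are $2^{O(BL)}$, and $BL=(d+k+\log N)^{O(d)}$. ∎

*Proof of Theorem 1.* Apply Theorem 3 with the value of $k$ from Theorem 2, which is at most $q^{O(d^2)}\log(2s/\delta)$. If $E$ is empty, replace it by any single assignment. The normalized output is $P(\cdot\mid E)$, and its error is
$$1-P(E)\le P(w>k)\le\mathrm{opt}_s(\mathcal B)+\delta. \qquad ∎$$

*Proof of Corollary 4.* The two bounds follow from Theorems 2 and 3 respectively. For the algorithm, apply Theorem 3 with $k=1,2,4,\dots$ until the output has total mass at least $1-\varepsilon-\delta$. This happens with $k\le2w_{\varepsilon+\delta}$. ∎

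## 5. Discussion

For $(d,q)$-bounded BNs, Theorem 1 limits what latent mixtures can contribute. Up to a quasi-polynomial in size, the best approximation keeps the exact probabilities of the assignments that CSI makes easy. The output is also nearly optimal for the variational objective. Jensen's inequality, Cauchy–Schwarz and Theorem 2 give, for every $\mathcal S$ of size at most $s$,
$$e^{-\mathrm{KL}(\Pr_{\mathcal S}\|P)/2}\le\sum_x\sqrt{P(x)\Pr\nolimits_{\mathcal S}(x)}\le\sqrt{P(E)}+\delta=e^{-\mathrm{KL}(\Pr_{\mathcal S^*}\|P)/2}+\delta .$$

Large savings over the junction tree require variables with many children. Suppose the out-degree is also bounded and no arc is redundant. By Lemma 5(a) with the empty context, a set screened by $k$ variables is crossed by only $O(k)$ arcs. One assignment of width $k$ then forces tree-width $O(k)$. So an SPN of size $s$ with error at most $1/2$ implies tree-width $O(\log s)$.

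None of the three conditions in Definition 1 can be dropped from Theorem 2.

1. Let half of the variables be fair coins, and let each of the others be a noisy parity of all the coins. There is an SPN of size $O(N)$, but $w(x)\ge N/3$ for all $x$.
2. On a grid with one fair coin at the corner, let every other cell be the AND of its parents. The distribution has two points, but the all-ones assignment has width $\Omega(\sqrt N)$.
3. On a grid, let $\theta_i$ be $1/2$ plus $N^{-2}$ times the number of parents equal to 1. The uniform distribution is within $2/N$ of $P$, but every assignment has width $\Omega(\sqrt N)$.

These examples show that mechanisms other than CSI matter outside our class. They do not rule out a different compiler for larger classes.

Our results have three further limits. The comparison is with SPNs for the full joint distribution, so it says nothing about a small SPN that exists only after hidden variables are summed out. An exact SPN of size $s$ yields error $\delta$, which may be quasi-polynomially small but need not be zero. Finally, the exponents are far too large for direct use.

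## 6. Conclusion

For positive BNs of bounded in-degree and fixed precision, CSI-width determines the size of the smallest approximating SPN up to a quasi-polynomial, and an SPN meeting this bound can be constructed from the BN alone. On this class, this proves approximate forms of both suggestions of Zhao et al. (2015). It remains open whether the overhead can be made polynomial, and whether a similar guarantee holds for exact compilation.
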